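\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Generalization and Forgetting Formulas\\ for In-Context Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) lets a model with frozen weights work through several tasks in one prompt, at the price of interference between them. Li, Ding and Hu (2026) computed the resulting prediction error exactly for a pretrained masked linear self-attention layer. Their proof combines a six-term error decomposition with a gradient-flow theorem of Zhang, Frei and Bartlett. We give a shorter, self-contained proof. In the eigenbasis of the input covariance, completing one scalar square produces all three terms of the formula, and only the mean and variance of a sum of independent scalars remain to be computed. The same identity gives the forgetting formula and the pretraining loss. We then prove the required convergence of pretraining by following a single matrix entry. The argument allows nonlinear and noisy test labels and needs no upper bound on the initialization scale.
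\end{abstract}

\section{Introduction}
A pretrained Transformer can learn a task from demonstrations in its prompt \citep{brown,garg}. If the prompt holds several tasks in succession, a query also attends to demonstrations of tasks other than its own. \citet{ldh} call this setting \emph{in-context continual learning}. Their main result, Theorem~4.3 of their paper, expresses the error of masked linear self-attention on the $t$-th task as an irreducible error, plus a variance, plus a bias.

The existing proof has two parts. The trained weights come from \citet[Theorem~4.1]{zfb}, a convergence theorem for a nonconvex gradient flow. The error at those weights is then found by inserting two auxiliary predictors, expanding into six terms, showing that three cross terms vanish, and evaluating the rest by matrix computations. Yet the final formula treats each eigendirection of the input covariance separately. This suggests a question:
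\begin{tcolorbox}[boxrule=0.2pt,boxsep=0pt]
\centering
\textbf{\textit{Can the whole theorem, pretraining included, be proved one coordinate at a time?}}
\end{tcolorbox}

It can. The contributions of this paper are the following.
\begin{itemize}
\item \textbf{One Identity for Three Errors.} The generalization error, the forgetting error and the pretraining loss all follow by substitution into Lemma~\ref{lem:square}, whose proof is one display. No auxiliary predictors are introduced, so there are no cross terms between them to cancel.
\item \textbf{Pretraining from One Matrix Entry.} Convergence of the weights follows from the monotonicity of one scalar. This replaces the quantitative lower bound in the argument of \citet{zfb}, together with the small-initialization hypothesis used to obtain it.
\item \textbf{The Full Statement.} We recover the exact formulas for every dimension, positive definite covariance, prompt length and number of tasks. The only background used is elementary probability and linear algebra, and existence and uniqueness for smooth ordinary differential equations.
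\end{itemize}

\section{Related Work}
\noindent\textbf{In-context continual learning.}
The model and the formulas in Theorems~\ref{thm:gen} and~\ref{thm:forget} are due to \citet{ldh}. Their derivation of the generalization formula, the only one we know, adapts the single-task argument of \citet[Theorem~4.2]{zfb}, which already permits nonlinear labels. \citet{gating} study multitask prompts for gated linear attention and compute a related risk, averaged over random tasks.

\medskip
\noindent\textbf{Risk of linear attention.}
Minimizers of the pretraining loss were described by \citet{ahn}, \citet{mahankali} and \citet{zfb}. Those works also use parity in the task vector to discard terms. The expression~\eqref{eq:loss} for the loss as a completed square appears in matrix form in \citet{zfb} and \citet{wu}. Lemma~\ref{lem:square} is classical: it is Bessel's identity combined with the scalar bias--variance formula. Our point is that it does all the risk computations at once.

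\medskip
\noindent\textbf{Training dynamics.}
The limit in Theorem~\ref{thm:train} was found by \citet{zfb}. We keep their outline: reduce to two blocks, show that these stay balanced, and compare the gradient with the loss. Balancedness is a standard conservation law \citep{arora,du}. \citet{yedi} identify the reduced model with a two-layer linear network. Linear networks with a one-neuron layer have been analyzed beyond small initialization by \citet{eftekhari} and \citet{kunin}, and measuring time by a clock that depends on the trajectory is a familiar device for linear networks \citep{azulay}. Our shortcut is to prove that the clock diverges using~\eqref{eq:monotone} alone.

\section{Preliminaries}
\textbf{Notation.}
Write $[n]=\{1,\dots,n\}$ and $\|v\|_B^2=v^\top Bv$. Fix a positive definite matrix $\Lambda=\sum_{i=1}^d\lambda_iv_iv_i^\top$, with $v_1,\dots,v_d$ orthonormal, and a pretraining prompt length $N\ge1$. Put
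\[
\Gamma=\Lambda+\frac{\Lambda+\tr(\Lambda)I_d}{N},
\qquad
\gamma_i=\lambda_i+\frac{\lambda_i+\tr(\Lambda)}{N},
\]
so that $\Gamma v_i=\gamma_iv_i$.

\subsection{Masked Linear Attention}
\begin{definition}[Masked Linear Self-Attention]
For $W,V\in\R^{(d+1)\times(d+1)}$ and a matrix $P$ with $d+1$ rows, let
\[
f_{\mathrm{MSA}}(P)=P+WP\cdot\mathrm{mask}(P^\top VP),
\]
where $[\mathrm{mask}(B)]_{lj}$ equals $B_{lj}/j$ for $l\le j$ and $0$ otherwise.
\end{definition}

As in \citet{ldh}, the weights are those obtained by pretraining the unmasked layer on single-task prompts. Appendix~\ref{app:pre} specifies the procedure, and Appendix~\ref{app:train} proves that it returns
\begin{equation}\label{eq:weights}
W^*=a^{1/4}\begin{pmatrix}0_{d\times d}&0\\0&1\end{pmatrix},
\qquad
V^*=a^{-1/4}\begin{pmatrix}\Gamma^{-1}&0\\0&0\end{pmatrix},
\qquad a=\tr(\Gamma^{-2}).
\end{equation}

\subsection{In-Context Continual Learning}
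Each task $k\in[T]$ supplies $M$ demonstrations $(x_{k,n},y_{k,n})$ and a query pair $(x_{k,q},y_{k,q})$.

\begin{assumption}[Data Distribution]\label{ass:data}
All these pairs are independent. The pairs of task $k$ share a law on $\R^d\times\R$ with $\E[xx^\top]=\Lambda$, $\E y^2<\infty$ and $\E\|xy\|^2<\infty$. Under this law, $\mu_k$ and $\Sigma_k$ denote the mean and covariance of $xy$.
\end{assumption}

This includes the model of \citet{ldh}, where $x\sim\mathcal N(0,\Lambda)$ and $y=\langle w_k,x\rangle$. If the task vectors $w_k$ are random, the statements are read conditionally on them.

To test task $t$, its query is repeated at the end of the prompt:
\[
P=\begin{pmatrix}P_1&\cdots&P_T&\begin{matrix}x_{t,q}\\0\end{matrix}\end{pmatrix},
\qquad
P_k=\begin{pmatrix}x_{k,1}&\cdots&x_{k,M}&x_{k,q}\\y_{k,1}&\cdots&y_{k,M}&0\end{pmatrix}.
\]
The last row of $f_{\mathrm{MSA}}(P)$ holds the immediate prediction $\hat y_{t,q}$ in column $t(M+1)$ and the final prediction $\hat Y_{t,q}$ in column $T(M+1)+1$. We write $S_k=\sum_{n=1}^Mx_{k,n}y_{k,n}$.

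\begin{definition}[Generalization and Forgetting]
The two errors of task $t$ are $G_t=\E(\hat y_{t,q}-y_{t,q})^2$ and $F_t=\E(\hat Y_{t,q}-\hat y_{t,q})^2$.
\end{definition}

\section{Main Results}
Both theorems concern the pretrained layer under Assumption~\ref{ass:data}, with any $t\in[T]$. They are proved in Appendix~\ref{app:main}.

\subsection{Generalization}
\begin{theorem}[Prediction Error; Theorem~4.3 of \citealp{ldh}]\label{thm:gen}
Let $\beta_t=\frac1{t(M+1)}$, $\alpha=M\beta_t$, $s_i=v_i^\top\sum_{k=1}^t\mu_k$ and $m_i=v_i^\top\mu_t$. Then
\[
\hat y_{t,q}=x_{t,q}^\top\Gamma^{-1}\Big(\beta_t\sum_{k=1}^tS_k\Big),
\]
and
\begin{align*}
G_t={}&\min_{w\in\R^d}\E(w^\top x_{t,q}-y_{t,q})^2
+\frac{M}{t^2(M+1)^2}\sum_{k=1}^t\tr(\Sigma_k\Gamma^{-2}\Lambda)\\
&+\sum_{i=1}^d\frac1{\lambda_i}
\left(\frac{\lambda_i(\alpha s_i-m_i)-m_i\frac{\lambda_i+\tr(\Lambda)}N}{\lambda_i+\frac{\lambda_i+\tr(\Lambda)}N}\right)^2.
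\end{align*}
\end{theorem}

\noindent\textbf{Origin of the three terms.}
The layer applies to the query a random coefficient vector that is independent of it. The eigencoordinates of the query are orthogonal in $L^2$. Beyond the error of the best linear predictor, each coefficient therefore contributes only its own variance and its own squared bias, weighted by $\lambda_i$.

\subsection{Forgetting}
\begin{theorem}[Interference; Theorem~4.4 of \citealp{ldh}]\label{thm:forget}
Let
\[
b=\frac1{TM+T+1},
\qquad
c_t=b-\beta_t=-\frac{(T-t)M+(T+1-t)}{t(M+1)(TM+T+1)},
\]
and set $\alpha_k(t)=c_t$ for $k\le t$ and $\alpha_k(t)=b$ for $k>t$. Then
\[
\hat Y_{t,q}=x_{t,q}^\top\Gamma^{-1}\Big(b\sum_{k=1}^TS_k\Big),
\qquad
\hat Y_{t,q}-\hat y_{t,q}=x_{t,q}^\top\Gamma^{-1}\sum_{k=1}^T\alpha_k(t)S_k,
\]
and
\begin{equation}\label{eq:forget}
F_t=M\sum_{k=1}^T\alpha_k(t)^2\tr(\Sigma_k\Gamma^{-2}\Lambda)
+M^2\Big\|\sum_{k=1}^T\alpha_k(t)\mu_k\Big\|^2_{\Gamma^{-2}\Lambda}.
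\end{equation}
\end{theorem}

The last term expands to $M^2\sum_{k,l}\alpha_k(t)\alpha_l(t)\tr(\mu_k\mu_l^\top\Gamma^{-2}\Lambda)$. Separating $k=l$ from $k\ne l$ gives the form printed by \citet{ldh}, who write $d$ for our $b$.

\begin{remark}[Task Similarity]
The unexpanded square shows the direction of interference. Let $t<T$ and $M\to\infty$. Then $Mc_t\to-\frac{T-t}{tT}$ and $Mb\to\frac1T$, so
\[
F_t\longrightarrow\Big(\frac{T-t}{T}\Big)^2
\Big\|\frac1{T-t}\sum_{k>t}\mu_k-\frac1t\sum_{k\le t}\mu_k\Big\|_{\Gamma^{-2}\Lambda}^2.
\]
Forgetting vanishes in this limit exactly when the earlier and later tasks have the same average mean. The discussion in \citet{ldh} associates similar future tasks with more forgetting. Since $c_tb<0$, positive alignment between earlier and later means in fact lowers the last term of~\eqref{eq:forget}. Their theorem is unaffected.
\end{remark}

\subsection{Summary of the Simplifications}
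Table~\ref{tab:compare} compares the proofs step by step. A reader who takes the weights~\eqref{eq:weights} as given, as \citet{ldh} do, needs only Appendices~\ref{app:lemma} and~\ref{app:main}.

\begin{table}[ht]
\centering
\caption{The earlier proof \citep{ldh,zfb} and the present one.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.16\linewidth}p{0.43\linewidth}p{0.31\linewidth}}
\toprule
\textbf{Step}&\textbf{Earlier proof}&\textbf{This paper}\\
\midrule
Decomposition&Two auxiliary predictors, six terms, three cancellation arguments&One completed square\\[2pt]
Variance&Double sum inside a trace&Variances of scalars add\\[2pt]
Bias&Quadratic form diagonalized, expanded and factored again&Already in its final form\\[2pt]
Forgetting&Separate second-moment calculation&Same lemma with target $0$\\[2pt]
Zero blocks&Gradient computed block by block&One sign symmetry\\[2pt]
Convergence&Explicit uniform lower bound on a weight, for small initialization&One increasing scalar, for any initialization scale\\
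\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The exact error formulas for in-context continual learning rest on two facts: the query is independent of the demonstrations, and its eigencoordinates are orthogonal. The identity that expresses these facts also diagonalizes the pretraining loss, after which one monotone quantity identifies the trained weights. Gaussianity of the inputs is needed only for the fourth moment that determines $\Gamma$.

\appendix

\section{Pre-training Procedure}\label{app:pre}
The procedure is that of \citet{zfb}, adopted by \citet{ldh}. Draw $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Lambda)$ independently, and form
\[
Z=\begin{pmatrix}x_1&\cdots&x_N&x_q\\w^\top x_1&\cdots&w^\top x_N&0\end{pmatrix}.
\]
Let $\hat y$ be the bottom-right entry of $Z+\frac1NWZZ^\top VZ$. The parameter $\theta=(W,V)$ follows the gradient flow
\[
\dot\theta=-\nabla L(\theta),\qquad L(\theta)=\tfrac12\E(\hat y-w^\top x_q)^2.
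\]

\begin{assumption}[Initialization]\label{ass:init}
For some $\sigma>0$ and $\Theta\in\R^{d\times d}$ with $\|\Theta\Theta^\top\|_F=1$,
\[
W(0)=\sigma\diag(0_{d\times d},1),\qquad V(0)=\sigma\diag(\Theta\Theta^\top,0).
\]
\end{assumption}

\begin{theorem}[Trained Weights]\label{thm:train}
Under Assumption~\ref{ass:init}, the flow exists for all positive times and converges to the pair $(W^*,V^*)$ in~\eqref{eq:weights}.
\end{theorem}

\citet{zfb} prove this under the further condition $\sigma^2\|\Gamma\|_{op}\sqrt d<2$. Our proof is in Appendix~\ref{app:train}. It uses Appendix~\ref{app:lemma} and is independent of Appendix~\ref{app:main}.

\section{A Useful Lemma}\label{app:lemma}
\begin{lemma}\label{lem:square}
Let $(z,y)\in\R^d\times\R$ be square integrable, with $\E[zz^\top]=\diag(\kappa_1,\dots,\kappa_d)$ and all $\kappa_i>0$. Put $\rho_i=\E[z_iy]$. If $g\in\R^d$ is square integrable and independent of $(z,y)$, then
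\[
\E(g^\top z-y)^2=\min_{w\in\R^d}\E(w^\top z-y)^2
+\sum_i\kappa_i\Var(g_i)
+\sum_i\frac{(\kappa_i\E g_i-\rho_i)^2}{\kappa_i}.
\]
\end{lemma}

\begin{proof}
Expand using independence, and complete the square in $\E g_i$:
\begin{align*}
\E(g^\top z-y)^2
&=\E y^2+\sum_i\big(\kappa_i\E[g_i^2]-2\rho_i\E g_i\big)\\
&=\Big(\E y^2-\sum_i\frac{\rho_i^2}{\kappa_i}\Big)
+\sum_i\kappa_i\Var(g_i)+\sum_i\frac{(\kappa_i\E g_i-\rho_i)^2}{\kappa_i}.
\end{align*}
The last two sums are nonnegative and vanish for the constant vector $g_i=\rho_i/\kappa_i$. Hence the first bracket is the stated minimum.
\end{proof}

\noindent\textbf{Choice of coordinates.}
Let $O$ have columns $v_1,\dots,v_d$, and let $Q=\diag(O,1)$. Replace each input $x$ by $O^\top x$, each task vector $w$ by $O^\top w$, and $(W,V)$ by $(Q^\top WQ,Q^\top VQ)$. This preserves the labels, the predictions and every term of the error formulas. It is an isometry of parameter space, so it also preserves the gradient flow, with $\Theta$ replaced by $O^\top\Theta$. We therefore assume from now on that $v_1,\dots,v_d$ is the standard basis:
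\[
\Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad\Gamma=\diag(\gamma_1,\dots,\gamma_d).
\]

\section{Proof of Theorems~\ref{thm:gen} and~\ref{thm:forget}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:gen}]
If $P$ has columns $p_l=(x_l,y_l)$, then column $j$ of $f_{\mathrm{MSA}}(P)$ is $p_j+\frac1j\sum_{l\le j}(p_l^\top Vp_j)Wp_l$. At a query column, with the weights~\eqref{eq:weights}, its last entry is
\begin{equation}\label{eq:forward}
\frac1j\,x_j^\top\Gamma^{-1}\sum_{l\le j}x_ly_l.
\end{equation}
Query columns carry the label $0$ and add nothing to the sum. Taking $j=t(M+1)$ gives $\hat y_{t,q}=g^\top x_{t,q}$ with $g=\beta_t\Gamma^{-1}\sum_{k\le t}S_k$, which is the first claim.

The vector $g$ is independent of $(x_{t,q},y_{t,q})$. Each $g_i$ is a sum of $tM$ independent scalars, so
\[
\E g_i=\frac{\alpha s_i}{\gamma_i},
\qquad
\Var(g_i)=\frac{M\beta_t^2}{\gamma_i^2}\sum_{k\le t}[\Sigma_k]_{ii}.
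\]
Lemma~\ref{lem:square}, with $\kappa_i=\lambda_i$ and $\rho_i=m_i$, gives
\[
G_t=\min_w\E(w^\top x_{t,q}-y_{t,q})^2
+M\beta_t^2\sum_{k\le t}\underbrace{\sum_i\frac{\lambda_i[\Sigma_k]_{ii}}{\gamma_i^2}}_{\tr(\Sigma_k\Gamma^{-2}\Lambda)}
+\sum_i\frac1{\lambda_i}\Big(\frac{\lambda_i\alpha s_i-\gamma_im_i}{\gamma_i}\Big)^2.
\]
This is the stated formula, because $\gamma_i=\lambda_i+(\lambda_i+\tr(\Lambda))/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Taking $j=T(M+1)+1$ in~\eqref{eq:forward} gives $\hat Y_{t,q}$. Thus $\hat Y_{t,q}-\hat y_{t,q}=g^\top x_{t,q}$, where now $g=\Gamma^{-1}\sum_k\alpha_k(t)S_k$ and
\[
\E g_i=\frac M{\gamma_i}\sum_k\alpha_k(t)[\mu_k]_i,
\qquad
\Var(g_i)=\frac M{\gamma_i^2}\sum_k\alpha_k(t)^2[\Sigma_k]_{ii}.
\]
Lemma~\ref{lem:square} with $y=0$ gives $F_t=\sum_i\lambda_i\Var(g_i)+\sum_i\lambda_i(\E g_i)^2$, which is~\eqref{eq:forget}.
\end{proof}

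\section{Proof of Theorem~\ref{thm:train}}\label{app:train}
\begin{proof}
Denote time by $r$. The loss is a nonnegative polynomial in $\theta$, so the flow has a unique local solution. Since $\int_0^r\|\dot\theta\|^2\le L(\theta(0))$, Cauchy--Schwarz gives $\|\theta(r)-\theta(0)\|^2\le rL(\theta(0))$. Hence the solution exists for all $r\ge0$.

\medskip
\noindent\textbf{Step 1: only two blocks move.}
Let $J=\diag(I_d,-1)$. Replacing $(w,W,V)$ by $(-w,JWJ,JVJ)$ multiplies both $Z$ and the output of the layer on the left by $J$. It therefore changes the sign of $\hat y-w^\top x_q$. As $w$ and $-w$ have the same law, $L$ is invariant under the isometry $(W,V)\mapsto(JWJ,JVJ)$. This isometry fixes $\theta(0)$, so by uniqueness it fixes the whole trajectory. In other words, $W$ and $V$ stay block diagonal.

For block diagonal weights, let $u$ be the bottom-right entry of $W$ and $U$ the top-left $d\times d$ block of $V$. Then
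\[
\hat y=u\,h^\top Ux_q,\qquad h=\frac1N\sum_{n=1}^Nx_nx_n^\top w.
\]
The other two diagonal blocks do not appear, so their gradients vanish and they stay zero.

\medskip
\noindent\textbf{Step 2: the loss is a sum of squares.}
A vector $x\sim\mathcal N(0,\Lambda)$ has independent symmetric coordinates with fourth moments $3\lambda_i^2$, so $\E[\|x\|^2xx^\top]=2\Lambda^2+\tr(\Lambda)\Lambda$. Therefore
\[
\E[hw^\top]=\Lambda,\qquad
\E[hh^\top]=\frac{N-1}N\Lambda^2+\frac{2\Lambda^2+\tr(\Lambda)\Lambda}N=\Lambda\Gamma.
\]
Averaging over $x_q$ gives $2L=\sum_j\lambda_j\E\big(\sum_iuU_{ij}h_i-w_j\big)^2$. Apply Lemma~\ref{lem:square} to the $j$-th term, with $z=h$, $y=w_j$ and constant $g_i=uU_{ij}$. Here $\kappa_i=\lambda_i\gamma_i$ and $\rho_i=\lambda_i\delta_{ij}$, so $L$ differs by a constant from
\begin{equation}\label{eq:loss}
\ell=\frac12\sum_{i,j}\omega_{ij}D_{ij}^2,
\qquad D=uU-\Gamma^{-1},
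\qquad\omega_{ij}=\lambda_i\gamma_i\lambda_j>0.
\end{equation}

\medskip
\noindent\textbf{Step 3: one entry forces convergence.}
By~\eqref{eq:loss}, the flow is
\[
\dot U_{ij}=-u\,\omega_{ij}D_{ij},\qquad\dot u=-\sum_{i,j}\omega_{ij}D_{ij}U_{ij}.
\]
Thus $u\dot u=\sum_{i,j}U_{ij}\dot U_{ij}$, and the initial equality $u^2=\|U\|_F^2$ persists. If $u$ ever vanished, the trajectory would reach the equilibrium $\theta=0$ in finite time, contrary to uniqueness. So $u=\|U\|_F>0$ throughout.

Let $A(r)=\int_0^ru^2$. Since $\dot U_{11}=-\omega_{11}u^2U_{11}+\lambda_1^2u$,
\begin{equation}\label{eq:monotone}
\frac{\mathrm d}{\mathrm dr}\big(e^{\omega_{11}A}U_{11}\big)=\lambda_1^2\,u\,e^{\omega_{11}A}>0.
\end{equation}
Also $U_{11}(0)=\sigma[\Theta\Theta^\top]_{11}\ge0$. Hence there is $\varepsilon>0$ such that
\[
u(r)\ge U_{11}(r)\ge\varepsilon e^{-\omega_{11}A(r)}\qquad\text{for all }r\ge1.
\]
If $A$ were bounded, $u$ would be bounded away from zero on $[1,\infty)$, which would make $A=\int u^2$ unbounded. So $A(r)\to\infty$.

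With $\omega=\min_{i,j}\omega_{ij}$, we have
\[
\dot\ell=-\dot u^2-\|\dot U\|_F^2\le-u^2\sum_{i,j}\omega_{ij}^2D_{ij}^2\le-2\omega\dot A\,\ell.
\]
It follows that $\ell(r)\le\ell(0)e^{-2\omega A(r)}\to0$, that is, $uU\to\Gamma^{-1}$. Finally, $u^2=\|uU\|_F\to\|\Gamma^{-1}\|_F=a^{1/2}$. Therefore $u\to a^{1/4}$ and $U\to a^{-1/4}\Gamma^{-1}$, which is~\eqref{eq:weights}.
\end{proof}

\end{document}
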